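# Denoising up to the Reach: Minimax Generalization Error for Manifold Data with Normal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point on a manifold can be recovered after a normal perturbation whose size $q$ is below the reach $\tau$. Generalization bounds for chart autoencoders learn this recovery from pairs of noisy and clean samples, with constants that deteriorate in an unspecified way as $q\to\tau$. We determine the true cost of approaching the reach. Let $\delta=1-q/\tau\le 1/2$. For $n$ training pairs from an arbitrary distribution on an unknown $d$-dimensional manifold, the minimax squared generalization error has order
$$\tau^2\min\big\{1,\ \delta^{-d/2}n^{-1}+\delta^{-(d-1)/d}n^{-2/d}\big\}.$$
The bounds match for all $n$, $\delta$ and $d$, with no logarithmic factors and no dependence on the ambient dimension. The first term comes from bottlenecks and the second from curvature. Returning the nearest clean sample is optimal for $d\le2$. For $d\geq 3$ it loses a power of $\delta$, because of point–line configurations related to Heilbronn's triangle problem. We attain the optimal rate with a new denoiser that uses the noisy training points as centers of circular arcs along which to extrapolate the manifold.

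## 1 Introduction

High-dimensional data are often modeled as lying near a manifold of small dimension. Under this model, the sample complexity of many tasks is governed by the intrinsic dimension. This has been proved for estimating the manifold itself (Genovese et al., 2012; Aamari and Levrard, 2018) and for regression by deep networks (Cloninger and Klock, 2021).

Denoising autoencoders (Vincent et al., 2008) learn such a structure from pairs of corrupted and clean samples. Liu, Havrilla, Lai and Liao (2024) analyzed them with a chart architecture. In their model, clean data lie on a $d$-dimensional manifold of reach $\tau$ in $\mathbb R^D$, and the noise is normal to the manifold with length at most $q<\tau$. They bound the squared generalization error by $C(D^2\log^3D)\,n^{-2/(d+2)}\log^4n$. Yan, Lai and Liao (2026) obtain the same statistical term for Gaussian noise and unions of manifolds.

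Liu et al. remark that their constant grows as $q$ approaches $\tau$, since the projection onto the manifold becomes unstable. Yet someone who knows the manifold denoises perfectly for every $q<\tau$. This suggests the question studied here: *how many training pairs are needed when the noise almost exhausts the reach?* Our answer, given in Theorems 1 and 2, is as follows.

**Theorem (Informal).** *Let $\delta=1-q/\tau\le1/2$. The number of pairs that is necessary and sufficient to denoise 99% of the inputs to a small accuracy $\varepsilon\tau$ has order*
$$\delta^{-d/2}+\varepsilon^{-d}\delta^{-(d-1)/2}.$$
*The minimax squared generalization error has order $\tau^2\min\{1,\delta^{-d/2}n^{-1}+\delta^{-(d-1)/d}n^{-2/d}\}$.*

For fixed $q$ and $d\geq 2$, the rate $n^{-2/d}$ follows from a standard nearest-neighbor argument. Our contribution is the joint dependence on $n$ and $\delta$. Stability of the projection gives a factor $\delta^{-1}$ in front of $n^{-2/d}$. For $d\ge3$ and large $n$, the correct factor is the smaller $\delta^{-(d-1)/d}$, and Theorem 3 shows that nearest neighbors cannot attain it.

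Section 2 collects geometric tools. Section 3 states the results and compares them with earlier work. Section 4 proves them, using lemmas established in the appendix, and Section 5 concludes.

**Notation.** We rescale so that $\tau=1$. The Euclidean norm is $|\cdot|$, and $B(z,r)$ is a closed ball. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the constants in $\asymp$ depend only on $d$ and the volume bound $V$ below.

## 2 Preliminary

### 2.1 Manifolds

The reach of a closed set is the largest $\tau$ such that every point at distance less than $\tau$ has a unique nearest point in the set. Let $\mathfrak M$ be the class of compact, connected, smooth $d$-dimensional submanifolds of $\mathbb R^D$ without boundary, with reach at least $1$ and volume at most $V$.

For $u\in\mathcal M$, let $\mathcal N_u$ be the span of the values of the second fundamental form at $u$. Whatever $D$ is,
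$$\dim\mathcal N_u\le m:=d(d+1)/2 .$$

**Lemma 1.** *A closed smooth submanifold $\mathcal M$ has reach at least $\tau$ if and only if*
$$\operatorname{dist}(p-v,T_v\mathcal M)\le |p-v|^2/(2\tau)\qquad\text{for all }p,v\in\mathcal M. \tag{1}$$
*Equivalently, every open ball of radius $\tau$ tangent to $\mathcal M$ misses $\mathcal M$. For $\mathcal M\in\mathfrak M$ the following hold.*

1. *Unit-speed geodesics satisfy $|\gamma''|\le1$ and $\gamma''(s)\in\mathcal N_{\gamma(s)}$.*
2. *If $p,p'\in\mathcal M$ and $|p-p'|\le1/2$, their geodesic distance is at most $2\arcsin(|p-p'|/2)\le1.02|p-p'|$.*
3. *On the unit ball of $T_v\mathcal M$, the map $\exp_v$ is injective, and its differential has singular values in $[1/2,2]$. Hence $\operatorname{vol}(\mathcal M\cap B(v,r))\ge cr^d$ for $r\le1$, and $\operatorname{diam}\mathcal M\le C$.*

The criterion (1) is Theorem 4.18 of Federer (1959). Item 2 is due to Boissonnat, Lieutier and Wintraecken (2019). By Aamari et al. (2019, Proposition A.1), the second fundamental form has norm at most $1$, the injectivity radius is at least $\pi$, and the sectional curvatures lie in $[-2,1]$. With Rauch's comparison theorem, these give items 1 and 3.

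### 2.2 The excess distance

Fix $q\in[1/2,1)$ and put $\delta=1-q$. A pair $a=(x,v)$ is *admissible* for $\mathcal M\in\mathfrak M$ if $v\in\mathcal M$, $x-v\perp T_v\mathcal M$ and $|x-v|\le q$. Its *excess distance* is the function
$$P_a(p)=|x-p|^2-|x-v|^2,\qquad p\in\mathbb R^D .$$
For a training pair, this function is known to the learner.

**Lemma 2.** *Let $a$ be admissible and let $p,p'\in\mathcal M$.*

1. *We have $\delta|p-v|^2\le P_a(p)\le2|p-v|^2$. In particular, $v$ is the projection of $x$ onto $\mathcal M$.*
2. *If $P_a(p)\le1$ and $|p-p'|\le1/2$, then $P_a(p')\le2P_a(p)+8|p-p'|^2$.*

For a unit vector $e\perp x-v$, define the arc
$$\alpha_e(s)=x+(v-x)\cos s+e\sin s .$$
It is nearly a circle about $x$ when $|x-v|$ is close to $1$. If $e\in T_v\mathcal M$, also put
$$\gamma_e(s)=\exp_v(se),\qquad \varphi_e=P_a\circ\gamma_e,\qquad r_e=\gamma_e''+\gamma_e-x .$$
The next lemma says that a geodesic with small excess distance must follow this arc.

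**Lemma 3.** *For a unit vector $e\in T_v\mathcal M$ and $0\le s\le L\le1$ with $L>0$,*
$$\varphi_e(s)\le\frac{\sin s}{\sin L}\,\varphi_e(L), \tag{2}$$
$$\int_0^L\sin(L-t)\,|r_e(t)|^2\,dt\le\varphi_e(L), \tag{3}$$
$$|\gamma_e(s)-\alpha_e(s)|\le s\sqrt{\varphi_e(s)} . \tag{4}$$

Lemmas 2 and 3 are proved in Appendices A.1 and A.2. Inequality (2) is closely related to the geodesic convexity of small balls proved by Boissonnat et al. (2019).

## 3 Main results

### 3.1 Problem setup

We use the normal noise model of Liu et al. (2024, Setting 1).

**Setting 1.** Let $\mathcal P$ be the set of probability measures concentrated on the admissible pairs of some $\mathcal M\in\mathfrak M$. The training pairs $(x_i,v_i)_{i=1}^n$ and the test pair $(x,v)$ are drawn independently from an unknown $\mu\in\mathcal P$. A *denoiser* is a map $\widehat g:\mathbb R^D\to\mathbb R^D$ built measurably from the training pairs, with knowledge of $d$ and $q$.

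Probabilities and expectations are over both the training and the test data. No density is assumed, and the noise may depend on $v$ arbitrarily. Throughout, $D\ge d+1$ and $V\ge V_0(d)$, where $V_0(d)$ is large enough to accommodate our lower-bound examples.

### 3.2 Minimax rates

Our first result concerns the probability of missing a prescribed accuracy.

**Theorem 1.** *In Setting 1 there is $\varepsilon_*=\varepsilon_*(d)\in(0,1/2)$ such that, for all $n\ge1$, $\delta\in(0,1/2]$ and $\varepsilon\in(0,\varepsilon_*]$,*
$$\inf_{\widehat g}\sup_{\mu\in\mathcal P}\ \Pr\big(|\widehat g(x)-v|>\varepsilon\big)\ \asymp\ \min\Big\{1,\ \frac{\delta^{-d/2}+\varepsilon^{-d}\delta^{-(d-1)/2}}{n}\Big\}.$$

Our second result determines the squared generalization error.

**Theorem 2.** *In Setting 1, for all $n\ge1$ and $\delta\in(0,1/2]$,*
$$\inf_{\widehat g}\sup_{\mu\in\mathcal P}\ \mathbb E|\widehat g(x)-v|^2\ \asymp\ \min\big\{1,\ \delta^{-d/2}n^{-1}+\delta^{-(d-1)/d}n^{-2/d}\big\}.$$

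Both lower bounds remain valid if the law of $x$ is given to the learner. We note three consequences.

- **A threshold for consistency.** If $\delta=\delta_n$, the error can tend to zero uniformly exactly when $n^{2/d}\delta_n\to\infty$.
- **Two regimes.** For $d\le2$ the bottleneck term $\delta^{-d/2}/n$ always dominates. For $d\ge3$ the curvature term takes over at $n\asymp\delta^{-(d^2-2d+2)/(2d-4)}$.
- **No cost from the ambient dimension.** The order of the error is the same for every $D\geq d+1$, although the noise can point in $D-d$ independent directions.

**Remark 1 (chart autoencoders).** Taking $D=d+1$ and $n=\lceil\delta^{-d/2}\rceil$ shows that any uniform bound of the form in Liu et al. must have a constant at least $c\,\delta^{-d/(d+2)}/\log^4(1/\delta)$.

Conversely, a chart autoencoder attains the rate of Theorem 2 if enough unpaired noisy inputs are also available and $\mathcal M$ lies in a known box. Their Lemmas 3 and 4 give, for each $t>0$, a class of chart autoencoders that has finite covering numbers and approximates the projection within $t$. Fit this class by least squares to our denoiser $\widehat g$ on $n'$ unpaired inputs. Uniform convergence and the triangle inequality bound the resulting error by $C(\mathbb E|\widehat g(x)-v|^2+t^2)+o(1)$ as $n'\to\infty$.

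The upper bound is proved in four steps.

**Step 1: Finding the right sheet.** The nearest clean sample is within $1/10$ of $v$, except with probability $C\delta^{-d/2}/n$.

**Step 2: Turning ambiguity into geometry.** Suppose that a training pair has excess distance about $w^2$ at distance $\ell$ from its clean point. By Lemma 3, it reveals an arc that lies close to $\mathcal M$. Its excess distance is then small on a tube of volume about $\ell w^{d-1}$.

**Step 3: Using overlaps.** If many such tubes contain $u$, the vectors $x_i-u$ lie near $\mathcal N_u$. At most $m$ of the pairs therefore suffice to predict the excess distances of the others. Only $O(\ell^{-1}w^{1-d})$ pairs escape this prediction.

**Step 4: Iterating.** Each fresh batch halves $w$. By Lemma 2, no ambiguity at distance $\ell$ survives once $w$ is a small multiple of $\ell\sqrt\delta$.

### 3.3 The nearest clean sample

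Let $\bar v(x)$ be a point of $\{v_1,\dots,v_n\}$ nearest to $x$. We shall see that this denoiser is minimax optimal for $d\le2$, and that its error is at most $C\delta^{-1}n^{-2/d}$ for $d\ge3$.

**Theorem 3.** *Let $d\ge3$, $D\ge(d+1)(d+2)/2$ and $\kappa\in(0,1)$. There is $c=c(d,\kappa)>0$ such that, for all $n\geq 1$ and $\delta\in(0,1/2]$,*
$$\sup_{\mu\in\mathcal P}\mathbb E|\bar v(x)-v|^2\ \ge\ c\min\big\{1,\ \delta^{-1+\frac1{2d}+\kappa}\,n^{-2/d}\big\}.$$

In the curvature regime this exceeds the minimax error by a factor $\delta^{-1/(2d)+\kappa}$.

We now relate these results to the literature. Suppose a set is within Hausdorff distance $t\le1$ of $\mathcal M$. By Lemma 2, projecting onto it has squared error $O(t/\delta)$. Under density assumptions, optimal manifold estimators have $t$ of order $(\log n/n)^{2/d}$ (Aamari and Levrard, 2018). Table 1 lists the resulting guarantees.

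| Method | Squared error, $d\ge3$ |
|---|---|
| Chart autoencoder (Liu et al., 2024) | at most $C(\delta)(D^2\log^3D)\,n^{-2/(d+2)}\log^4n$ |
| Projection onto a manifold estimate | at most $C\delta^{-1}(\log n/n)^{2/d}$, given density bounds |
| Nearest clean sample | at most $C\delta^{-1}n^{-2/d}$; not minimax, by Theorem 3 |
| Theorem 2 | of exact order $\delta^{-d/2}n^{-1}+\delta^{-(d-1)/d}n^{-2/d}$ |

*Table 1: Denoising guarantees for $n\ge\delta^{-d/2}$.*

The projection has also been estimated from noisy data alone (Aizenbud and Sober, 2025), through diffusion scores (Shen, Hsieh and He, 2026), and variationally (Chen and Slepčev, 2026). To our knowledge, no earlier work determines the error as the input approaches the reach. The distinction between bottlenecks and curvature comes from the theory of reach estimation (Aamari et al., 2019).

Our proofs use several standard devices: leave-one-out counting (Haussler, Littlestone and Warmuth, 1994), bases of maximal volume (as in Awerbuch and Kleinberg, 2008), the method of Lepski (1990), and the hypercube argument of Assouad (1983). Theorem 3 rests on Pohoata's (2026) construction for the minimal distance problem of Cohen, Pohoata and Zakharov.

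## 4 Proof of main results

### 4.1 Proof of Theorem 1

**• Finding the right sheet.** We use a classical nearest-neighbor estimate (see Biau and Devroye, 2015), proved for our setting in Appendix A.3.

**Lemma 4.** *Let $h$ be the distance from $v$ to the nearest of $n'\ge0$ independent clean samples, with $h=\infty$ if $n'=0$. Then $\mathbb E\min(h,1)^d\le C/(n'+1)$.*

The point $\bar v(x)$ minimizes $P_{(x,v)}$ over the clean samples. Lemma 2 and Lemma 4 with $n'=n$ therefore give
$$\delta|\bar v(x)-v|^2\le2h^2,\qquad \Pr(E^c)\le C\delta^{-d/2}/n, \tag{5}$$
where $E=\{|\bar v(x)-v|\le1/10\}$. For the upper bound it suffices to construct, for each $0<\varepsilon\le1/2$, a denoiser $\widehat g_\varepsilon$ with
$$\Pr\big(E\cap\{|\widehat g_\varepsilon(x)-v|>\varepsilon\}\big)\le C\varepsilon^{-d}\delta^{-(d-1)/2}/n. \tag{6}$$

For $d=1$, take $\widehat g_\varepsilon=\bar v$. Split $\mathcal M$ into at most $C/\varepsilon$ arcs of length at most $\varepsilon$. Among the $n+1$ clean points, all but two per arc have another point of that arc on each side, with ties counted on both sides. If $v$ has this property and $E$ holds, then (2) forces $|\bar v(x)-v|\le\varepsilon$. Exchangeability gives (6). In the construction that follows, $d\ge2$.

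**• Constructing certificates.** Put
$$\ell=\varepsilon/5\le1/10,\qquad w_k=2^{-k}\ell,\qquad \eta=(2000(m+1))^{-2}.$$
Let $k_*$ be the least integer with $2\cdot4^{-k_*}<\delta$, so that $4^{k_*}\le8/\delta$. Select disjoint batches of training pairs, indexed by $k=0,\dots,k_*$, of sizes
$$n_k=\lfloor 2^{-(k_*-k)/2}\,n/4\rfloor .$$
These sizes sum to at most $n$.

A *certificate of level $k$* is a pair $(z,K)$, where $K\subset B(z,\ell w_k)$ is a compact set that meets $\mathcal M$. We call $z$ its center. From batches $0,\dots,k$ we build a finite list $\mathcal K_k$ of such certificates. An admissible pair $a=(x,v)$ is called

- *covered at level $k$* if some $(z,K)\in\mathcal K_k$ has $|z-v|\le\ell$ and $\max_KP_a\le w_k^2$;
- *flat at level $k$* if some $(z,K)\in\mathcal K_k$ has $2\ell\le|z-v|\le1/3$ and $\max_KP_a\le2w_k^2$.

For a training pair, both properties can be checked from the data.

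The list $\mathcal K_0$ consists of $(v_i,\{v_i\})$ for the pairs in batch $0$. Suppose $\mathcal K_k$ has been built, and write $w=w_k$. For a flat pair $a$, take the first certificate $(z,K)$ in the list that witnesses its flatness. Project $z-v$ onto $(x-v)^\perp$ and normalize, obtaining a unit vector $\widehat e$. The *nodes* of $a$ are the points
$$\alpha_{\widehat e}(s),\qquad s=0,\ \eta w,\ 2\eta w,\ \dots,\ \eta\ell .$$

**Lemma 5.** *If $a=(x,v)$ is flat at level $k$, then $\widehat e$ is well defined and the following hold.*

1. *Every node of $a$ is within $8\eta\ell w\le\eta w$ of $\mathcal M$.*
2. *If $p\in\mathcal M$ is within $9\eta w$ of a node of $a$, then $0\le P_a(p)\le9\eta w^2$.*
3. *There is a compact set $\Gamma_a\subset\mathcal M\cap B(v,\eta\ell)$ of volume at least $c\ell w^{d-1}$, such that every $u\in\Gamma_a$ is within $4\eta w$ of a node of $a$ and satisfies*
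$$\operatorname{dist}(x-u,\mathcal N_u)\le 12w/(\sqrt\eta\,\ell).$$

The proof is in Appendix A.4. For each node $z$ of each flat pair in batch $k+1$, define $K(z)$ as the set of $p\in B(z,8\eta\ell w)$ such that
$$0\le P_b(p)\le9\eta w^2\quad\text{for every flat pair $b$ in batch $k+1$ with a node in }B(z,8\eta w). \tag{7}$$
By items 1 and 2, $K(z)$ contains the nonempty set $\mathcal M\cap B(z,8\eta\ell w)$. Thus $(z,K(z))$ is a certificate of level $k+1$. These certificates form $\mathcal K_{k+1}$.

The next lemma is the main estimate. It is proved in Appendix A.5.

**Lemma 6.** *For $k<k_*$, the probability that the test pair is flat at level $k$ but not covered at level $k+1$ is at most*
$$\frac{C}{(n_{k+1}+1)\,\ell\,w_k^{d-1}} .$$

**• Defining the denoiser.** Given $x$, retain only the certificates with center within $1/5$ of $\bar v(x)$. Give each the score $\max_{p\in K}|x-p|^2$. Among the retained certificates of level $k$, take those whose score exceeds the smallest by at most $w_k^2$, and let $A_k(x)$ be the set of their centers.

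At the first $k\le k_*$ for which $A_k(x)$ is nonempty and has diameter at most $4\ell$, stop and output its first element. If there is no such $k$, output $x$. This defines $\widehat g_\varepsilon$. All operations are semialgebraic in the data and $x$, hence measurable.

**• Bounding the failure probability.** Suppose that $E$ holds, that the procedure reaches level $k$, and that the test pair $a$ is covered there by $(z_0,K_0)$. This certificate is retained, and all retained centers are within $3/10$ of $v$. Every score is at least $|x-v|^2$, because every certificate meets $\mathcal M$. It follows that $z_0\in A_k(x)$, and that each certificate contributing to $A_k(x)$ has $\max_KP_a\le2w_k^2$.

If the procedure stops, its error is at most $4\ell+\ell=\varepsilon$. Otherwise some point of $A_k(x)$ is at distance at least $2\ell$ from $v$, so $a$ is flat at level $k$.

No pair is flat at level $k_*$. Indeed, a point $p\in K\cap\mathcal M$ of a witnessing certificate would satisfy $|p-v|\ge\ell$. Lemma 2 would then give $\delta\ell^2\le P_a(p)\le2w_{k_*}^2<\delta\ell^2$.

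Hence a failure on $E$ requires either that $a$ is not covered at level $0$, or that one of the events in Lemma 6 occurs. By Lemma 2, $a$ is covered at level $0$ whenever batch $0$ has a clean point within $\ell/2$ of $v$. Lemmas 4 and 6 therefore bound the left side of (6) by
$$C\ell^{-d}\sum_{k=0}^{k_*}\frac{2^{k(d-1)}}{n_k+1}\le\frac{C\ell^{-d}}n\sum_{k=0}^{k_*}2^{k(d-1)+(k_*-k)/2}\le\frac{C\ell^{-d}\,2^{k_*(d-1)}}n .$$
Since $4^{k_*}\le8/\delta$, this proves (6).

**• The lower bound.** The two terms come from two families of manifolds, constructed in Appendix A.6.

**Lemma 7.** *There is $\varepsilon_*(d)\in(0,1/2)$ with the following property. For $0<\varepsilon\le\varepsilon_*$ there exist an integer*
$$N\ge c\max\{\delta^{-d/2},\ \varepsilon^{-d}\delta^{-(d-1)/2}\},$$
*points $x_j,v_j^0,v_j^1$ with $|v_j^0-v_j^1|>2\varepsilon$ for $j\le N$, and manifolds $\mathcal M_\omega\in\mathfrak M$ for $\omega\in\{0,1\}^N$. Each pair $(x_j,v_j^{\omega_j})$ is admissible for $\mathcal M_\omega$, and all the $\mathcal M_\omega$ contain a common point $o$.*

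Let $\mu_\omega$ put mass $b=\min\{1/N,1/(2n)\}$ on each $(x_j,v_j^{\omega_j})$, and the remaining mass on $(o,o)$. The law of $x$ does not depend on $\omega$.

Draw $\omega$ uniformly. If the test pair has index $j$ and no training pair does, then $\omega_j$ is independent of everything observed. No output is within $\varepsilon$ of both $v_j^0$ and $v_j^1$. The average failure probability is thus at least
$$\tfrac12Nb(1-b)^n\ge\tfrac18\min\{1,N/n\}.\qquad\blacksquare$$

### 4.2 Proof of Theorem 2

Put $\rho=(\delta^{-(d-1)/2}/n)^{1/d}$, so that $\rho^2$ is the curvature term.

**• The lower bound.** The squared error is at least $\varepsilon^2\Pr(|\widehat g(x)-v|>\varepsilon)$. Apply Theorem 1 with $\varepsilon=\varepsilon_*$ and with $\varepsilon=\min\{\varepsilon_*,\rho\}$. This gives the lower bounds $c\min\{1,\delta^{-d/2}/n\}$ and $c\min\{1,\rho^2\}$.

**• The upper bound for $d\le2$.** In every dimension, the identity map has error at most $1$. By (5) and Lemma 1,
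$$|\bar v(x)-v|^2\le C\min\{1,h^2/\delta\}.$$
For $d\le2$ this is at most $C\delta^{-d/2}\min(h,1)^d$, and Lemma 4 finishes the proof. For $d\ge3$, the same inequality and Jensen's inequality give the bound $C\delta^{-1}n^{-2/d}$ quoted in Section 3.3.

**• The upper bound for $d\ge3$.** We may assume $\rho<1$. Let $\varepsilon_j=2^{-j-1}$, choose $J\geq 0$ with $\rho/2<\varepsilon_J\le\rho$, and put $y_j=\widehat g_{\varepsilon_j}(x)$. Let $\widehat\jmath$ be the largest $j\le J$ such that
$$|y_i-y_{i'}|\le2\varepsilon_i\qquad\text{for all }i\le i'\le j .$$
Output the projection of $y_{\widehat\jmath}$ onto $B(x,q)$. This ball contains $v$, so projecting does not increase the error, and the resulting error is at most $2$.

Call $j$ accurate if $|y_j-v|\le\varepsilon_j$. If $0,\dots,j$ are all accurate, then $\widehat\jmath\ge j$ and the error is at most $3\varepsilon_j$. So if $j$ is the first inaccurate index, the error is at most $6\varepsilon_j$. This also holds for $j=0$. By (5) and (6),
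$$\mathbb E|\widehat g(x)-v|^2\le4\Pr(E^c)+9\varepsilon_J^2+C\rho^d\sum_{j=0}^J\varepsilon_j^{2-d}\le C\big(\delta^{-d/2}/n+\rho^2\big).\qquad\blacksquare$$

### 4.3 Proof of Theorem 3

Constants in this proof may depend on $\kappa$.

**• The manifold.** Work in the space of symmetric $(d+1)\times(d+1)$ matrices with the Frobenius norm. Let $\mathcal M$ be the Veronese manifold, the image of the unit sphere under $\Phi(u)=\sqrt2\,uu^\top$. If $u'=u\cos t+e\sin t$ for a unit vector $e\perp u$, then
$$\Phi(u')-\Phi(u)=\sqrt2\sin t\cos t\,(ue^\top+eu^\top)+\sqrt2\sin^2t\,(ee^\top-uu^\top).$$
The first summand is tangent. The second is normal and has length $2\sin^2t=|\Phi(u')-\Phi(u)|^2/2$. By (1), $\mathcal M$ has reach $1$.

Let $\Pi$ be the orthogonal projector onto a two-dimensional subspace containing $u$. Put $v=\Phi(u)$ and $x=\delta v+q\Pi/\sqrt2$. Then $a=(x,v)$ is admissible, and
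$$P_a(\Phi(u'))=4\delta\big(1-\langle u,u'\rangle^2\big)+2q\,|u'-\Pi u'|^2 .$$

Write $\Psi(y)=\Phi\big((1,y)/|(1,y)|\big)$, which is bi-Lipschitz on $[0,1]^d$. Given a point $y$ of this cube and a line $\Lambda\ni y$, take the subspace spanned by $\{1\}\times\Lambda$. This gives an admissible pair $a(y,\Lambda)$ with clean point $\Psi(y)$ and
$$P_{a(y,\Lambda)}(\Psi(y'))\asymp\delta|y-y'|^2+\operatorname{dist}(y',\Lambda)^2,\qquad y'\in[0,1]^d. \tag{8}$$

**• The distribution.** Theorem 1.1 of Pohoata (2026) states the following. For every $\kappa'>0$ and all sufficiently large $k$, there are points $y_1,\dots,y_k\in[0,1]^2$ and lines $\Lambda_i\ni y_i$ with $\operatorname{dist}(y_j,\Lambda_i)\ge k^{-2/3-\kappa'}$ for $i\ne j$.

Let $\theta=A\sqrt\delta$, where $A=A(d)$ is large. The theorem gives at least $c\theta^{-3/2+\kappa}$ planar point–line pairs with separation $\theta$; a single pair suffices when $\theta$ is bounded below. Stacking copies in parallel planes at spacing $\theta$ gives at least
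$$cH,\qquad H=\delta^{-(2d-1)/4+\kappa/2},$$
pairs in $[0,1]^d$ with the same separation.

Shrink this configuration by a small factor $\lambda$. Place at least $c\lambda^{-d}$ translates of it in $[1/3,2/3]^d$, at mutual distances at least $3\sqrt d\,\lambda$. Taking $\lambda=c'\min\{1,(H/n)^{1/d}\}$ with $c'$ small yields at least $n$ pairs $(y_i,\Lambda_i)$. Keep exactly $n$ of them.

Choose $y_i'\in\Lambda_i$ at distance $2\sqrt d\,\lambda$ from $y_i$. Each $y_i'$ lies in $[0,1]^d$, at distance at least $\lambda$ from every $y_j$. Let $\mu$ choose uniformly among the $2n$ pairs $a_i=a(y_i,\Lambda_i)$ and $a_i'=(\Psi(y_i'),\Psi(y_i'))$.

**• The error.** Suppose the test pair is $a_i$, and the training set contains $a_i'$ but not $a_i$. This happens for some $i$ with probability at least $\frac14(1-1/n)^{n-1}\ge1/12$.

By (8), the excess distance at $\Psi(y_i')$ is at most $C\delta\lambda^2$. At $\Psi(y_j)$, for any $j\neq i$ in the same translate as $i$, it is at least $cA^2\delta\lambda^2$. These two constants depend only on $d$, so for $A$ large no such $\Psi(y_j)$ is selected. Every remaining clean sample is at distance at least $c\lambda$ from $\Psi(y_i)$.

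The squared error is therefore at least $c\lambda^2$. Since $H^{2/d}\ge\delta^{-1+1/(2d)+\kappa}$, the theorem follows. $\blacksquare$

## 5 Conclusion

We have determined, up to constants depending on the intrinsic dimension and the volume, the cost of learning to remove normal noise at every level between half the reach and the reach. Choosing between two sheets of the manifold takes $\delta^{-d/2}$ samples. Locating the clean point on its sheet to accuracy $\varepsilon$ takes $\varepsilon^{-d}\delta^{-(d-1)/2}$ samples.

These are worst-case rates over all distributions and all manifolds with the given reach and volume. Density bounds or bounds on higher derivatives may permit faster ones. It remains open whether a chart autoencoder trained by empirical risk minimization on the pairs alone attains the optimal rate.

## Appendix A: Proof of lemmas

### A.1 Proof of Lemma 2

We have $P_a(p)=|p-v|^2-2\langle p-v,x-v\rangle$. By (1), the last term has absolute value at most $q|p-v|^2$. This gives item 1.

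For item 2, take a unit-speed geodesic with $\gamma(0)=p$ and $\gamma(s)=p'$, where $0\le s\le1.02|p-p'|$. On $[-1,1]$ we have $|\gamma-x|\le\sqrt2+1$, so
$$(P_a\circ\gamma)''=2+2\langle\gamma-x,\gamma''\rangle\le7 .$$
Thus $P_a(\gamma(s))+P_a(\gamma(-s))\le2P_a(p)+7s^2$. By item 1, $P_a(\gamma(-s))\ge0$, and the claim follows. $\blacksquare$

### A.2 Proof of Lemma 3

Drop the subscript $e$. Expanding $|r|^2$ and using $\varphi''=2+2\langle\gamma-x,\gamma''\rangle$ gives
$$f:=\varphi''+\varphi=|r|^2+(1-|\gamma''|^2)+(1-|x-v|^2)\ge|r|^2 .$$
Since $\varphi(0)=\varphi'(0)=0$, we have $\varphi(s)=\int_0^s\sin(s-t)f(t)\,dt$. This proves (3). It also proves (2), because $f\ge0$ and the ratio $\sin(s-t)/\sin s=\cos t-\sin t\cot s$ is nondecreasing in $s$.

The curve $\gamma-\alpha$ solves $y''+y=r$ with zero initial data. It therefore equals $\int_0^s\sin(s-t)r(t)\,dt$. By Cauchy–Schwarz and (3), its norm is at most $\sqrt{(1-\cos s)\varphi(s)}\le s\sqrt{\varphi(s)}$. $\blacksquare$

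### A.3 Proof of Lemma 4

For each of the $n'+1$ clean points $v_i$, including the test point, let $h_i$ be its distance to the others. The open balls with centers $v_i$ and radii $\min(h_i,1)/2$ are disjoint. Lemma 1 gives $\sum_i\min(h_i,1)^d\le C$. The summands have equal expectations. $\blacksquare$

### A.4 Proof of Lemma 5

Let $(z,K)$ be the chosen witness, and take $p_1\in K\cap\mathcal M$. Then $\ell\le|p_1-v|\le1/3+1/100$. By Lemma 1, $p_1=\gamma_e(L)$ for a unit tangent vector $e$ and some $L\in[\ell,1/2]$. Flatness gives $\varphi_e(L)\le2w^2$. By (4),
$$|z-\alpha_e(L)|\le\ell w+\sqrt2Lw\le3w\sin L .$$
The projection of $\alpha_e(L)-v$ onto $(x-v)^\perp$ is $e\sin L$. Since $3w<1$, the vector $\widehat e$ is well defined, and $|\widehat e-e|\le6w$.

For $0\le s\le\eta\ell$, inequalities (2) and (4) now give
$$\varphi_e(s)\le4\eta w^2,\qquad|\alpha_{\widehat e}(s)-\gamma_e(s)|\le(6+2\sqrt\eta)\,ws\le8\eta\ell w. \tag{9}$$
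This proves item 1.

A point $p$ as in item 2 is within $10\eta w$ of some $\gamma_e(s)$ with $0\le s\le\eta\ell$. Lemma 2 and (9) yield
$$0\le P_a(p)\le8\eta w^2+800\eta^2w^2\le9\eta w^2 .$$

For item 3, consider the unit tangent vectors $e'$ with $|e'-e|\le w/\ell$. By Lemma 1,
$$|\gamma_{e'}(s)-\gamma_e(s)|\le2sw/\ell\qquad(0\le s\le\ell). \tag{10}$$
By (2), $\varphi_e(\ell)\le2w^2$, so Lemma 2 gives $\varphi_{e'}(\ell)\le4w^2+32w^2=36w^2$. Since $\sin(\ell-t)\ge\ell/2$ for $0\le t\le\eta\ell$, inequality (3) implies
$$\int_0^{\eta\ell}|r_{e'}(t)|^2dt\le72w^2/\ell .$$
Hence the set
$$S_{e'}=\big\{s\in[0,\eta\ell]:|r_{e'}(s)|\le12w/(\sqrt\eta\,\ell)\big\}$$
has measure at least $\eta\ell/2$.

Let $\Gamma_a$ consist of all $\gamma_{e'}(s)$ with $e'$ as above and $s\in S_{e'}$. It is compact and lies in $B(v,\eta\ell)$. By Lemma 1 and polar coordinates,
$$\operatorname{vol}\Gamma_a\ge c\,(w/\ell)^{d-1}\int_0^{\eta\ell/2}s^{d-1}ds\ge c\,\ell w^{d-1}.$$

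Let $u=\gamma_{e'}(s)\in\Gamma_a$. By (9) and (10), $|u-\alpha_{\widehat e}(s)|\le3\eta w$. The arc $\alpha_{\widehat e}$ has speed at most $1$, so $u$ is within $4\eta w$ of a node. Finally, $x-u=\gamma_{e'}''(s)-r_{e'}(s)$ and $\gamma_{e'}''(s)\in\mathcal N_u$, which gives the stated distance to $\mathcal N_u$. $\blacksquare$

### A.5 Proof of Lemma 6

Condition on batches $0,\dots,k$, and write $w=w_k$. Append the test pair to batch $k+1$, obtaining $n_{k+1}+1$ independent and identically distributed pairs $a_i=(x_i,v_i)$. The flatness and the nodes of each pair are determined by that pair alone.

Call $i$ *bad* if $a_i$ is flat at level $k$, but is not covered by the level-$(k+1)$ certificates built from the other $n_{k+1}$ pairs. We claim that
$$\text{each }u\in\mathcal M\text{ lies in }\Gamma_{a_i}\text{ for at most $m$ bad indices }i. \tag{11}$$
Integrating (11) over $\mathcal M$ bounds the number of bad indices by $mV/(c\ell w^{d-1})$. The lemma then follows by exchangeability.

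**• Choosing a basis.** Fix $u$, and let $I$ be the set of flat indices $i$ with $u\in\Gamma_{a_i}$. We may assume $I\ne\emptyset$. For $i\in I$, Lemma 5 gives $\xi_i\in\mathcal N_u$ with
$$|x_i-u-\xi_i|\le12w/(\sqrt\eta\,\ell).$$
Among these vectors, choose a basis $(\xi_j)_{j\in J}$ of their span whose determinant has the largest absolute value. If all of them vanish, let $J$ be any singleton in $I$. Then $1\le|J|\le m$, and Cramer's rule gives
$$\xi_i=\sum_{j\in J}t_{ij}\xi_j,\qquad|t_{ij}|\le1\qquad(i\in I). \tag{12}$$
It suffices to show that no $i\in I\setminus J$ is bad.

**• Choosing a certificate.** Fix such an $i$. Take a node $z\in B(u,4\eta w)$ of some pair indexed by $J$, and form $K(z)$ from the batch without $a_i$. Every pair indexed by $I$ has a node within $8\eta w$ of $z$. In particular, the constraints (7) of all $j\in J$ hold on $K(z)$.

Fix $p_0\in K(z)\cap\mathcal M$. It is within $9\eta w$ of a node of $a_i$, so Lemma 5 gives $P_{a_i}(p_0)\le9\eta w^2$.

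**• Transferring the constraints.** Let $p\in K(z)$ and $\Delta=p-p_0$. Then $|\Delta|\le16\eta\ell w$ and $|p+p_0-2u|\le10\eta w$. For each $j\in I$ we have $P_{a_j}(p)-P_{a_j}(p_0)=\langle\Delta,p+p_0-2x_j\rangle$, and hence
$$\big|P_{a_j}(p)-P_{a_j}(p_0)+2\langle\Delta,\xi_j\rangle\big|\le16\eta\ell w\Big(10\eta w+\frac{24w}{\sqrt\eta\,\ell}\Big)\le400\sqrt\eta\,w^2. \tag{13}$$

For $j\in J$, (7) and (13) imply $2|\langle\Delta,\xi_j\rangle|\le409\sqrt\eta\,w^2$. By (12), $2|\langle\Delta,\xi_i\rangle|\le409m\sqrt\eta\,w^2$. Applying (13) to the index $i$, we obtain
$$P_{a_i}(p)\le409(m+1)\sqrt\eta\,w^2\le w^2/4=w_{k+1}^2 .$$
Also $|z-v_i|\le4\eta w+\eta\ell\le\ell$. So $(z,K(z))$ covers $a_i$ at level $k+1$. This proves (11). $\blacksquare$

### A.6 Proof of Lemma 7

We construct two families and use the one with more indices $j$. Both lie in $\mathbb R^{d+1}$. By (1), including $\mathbb R^{d+1}$ in $\mathbb R^D$ preserves the reach. Fix a smooth function $\chi$ that is supported in $(-1,1)^d$ and equals $1$ on $[-1/2,1/2]^d$.

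**• The curvature family.** Use coordinates $(t,y,s)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$. Let $h_0$ be the gauge of the cylinder $\{|(t,y)|\le1,\ |s|\le2\}$ with its edges smoothly rounded. It is convex, positively homogeneous of degree one, and smooth away from $0$. It equals $|(t,y)|$ where $|s|\le|(t,y)|$.

On the slice $t=1$, $(y,s)\in[-1/2,1/2]^d$, the Hessian of $h_0+\delta|\cdot|$ in $(y,s)$ is at least $c\operatorname{diag}(I_{d-1},\delta)$. For $0<\lambda\le1/2$, this slice contains $N\ge c\lambda^{-d}\delta^{-(d-1)/2}$ boxes with disjoint interiors, with half-sides $\sqrt\delta\,\lambda$ in $y$ and $\lambda$ in $s$. Denote their centers by $(y_j,s_j)$.

For a small constant $\beta\in(0,1/2)$, let $\nu_j^0$ and $\nu_j^1$ be the unit vectors along $(1,y_j,s_j)$ and $(1,y_j,s_j+\beta\lambda)$. Then $|\nu_j^0-\nu_j^1|\asymp\beta\lambda$. For $\xi=(t,y,s)$ with $t>0$, define
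$$b_j(\xi)=2\delta\,\langle\nu_j^0-\nu_j^1,\xi\rangle\ \chi\Big(\frac{y/t-y_j}{\sqrt\delta\,\lambda},\ \frac{s/t-s_j}\lambda\Big),$$
and set $b_j=0$ elsewhere.

The inner product vanishes at the point of the $j$th box on the ray through $\nu_j^0+\nu_j^1$. On that box it is therefore $O(\beta\lambda^2)$, with gradient $O(\beta\lambda)$. The product rule gives, on the slice,
$$|\partial_{yy}b_j|\le C\beta,\qquad|\partial_{ys}b_j|\le C\beta\sqrt\delta,\qquad|\partial_{ss}b_j|\le C\beta\delta .$$
Fix $\beta=\beta(d)$ small enough that these terms are dominated by $c\operatorname{diag}(I_{d-1},\delta)$. By homogeneity, the function
$$h_\omega=h_0+\delta|\cdot|+\sum_j\omega_jb_j$$
then has positive semidefinite Hessian away from $0$. So it is the support function of a compact convex set $K_\omega$.

Let $\mathcal M_\omega=\partial(K_\omega+B(0,1))$. This hypersurface is parametrized by its outer unit normal through $\nu\mapsto\nabla h_\omega(\nu)+\nu$. The differential $\nabla^2h_\omega+I$ is positive definite, so $\mathcal M_\omega$ is a smooth sphere.

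Its inner tangent unit balls have centers in $K_\omega$, and its outer ones miss it by convexity. Thus its reach is at least $1$. Its volume is bounded, because it is a convex hypersurface in a ball of bounded radius. The point with normal $(-1,0,0)$ does not depend on $\omega$.

Put $x_j=\nabla h_0(\nu_j^0)+2\delta\nu_j^0$. We have $\nabla h_0(\nu_j^1)=\nabla h_0(\nu_j^0)$ and $\nabla b_j(\nu_j^1)=2\delta(\nu_j^0-\nu_j^1)$. For either value of $\omega_j$, it follows that
$$x_j=\nabla h_\omega(\nu_j^{\omega_j})+\delta\nu_j^{\omega_j}.$$
With $v_j^i=x_j+q\nu_j^i$, the pair $(x_j,v_j^{\omega_j})$ is therefore admissible for $\mathcal M_\omega$, and $|v_j^0-v_j^1|\ge c\lambda$.

Take $\lambda$ to be a sufficiently large constant multiple of $\varepsilon$, and choose $\varepsilon_*<1/2$ so that $\lambda\le1/2$. This gives the required family with $N\ge c\varepsilon^{-d}\delta^{-(d-1)/2}$.

**• The bottleneck family.** If $\delta$ is bounded below, the first family already has $N\ge c\delta^{-d/2}$. We may thus assume that $\delta$ is small.

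Use coordinates $(y,z)\in\mathbb R^d\times\mathbb R$. Fix a compact, connected, smooth hypersurface $\mathcal M_*$ of reach $1$ whose part in $\{|y|\le10\}$ consists of the two discs $z=\pm1$. To obtain one, take the outline of a large symmetric planar dumbbell whose handle has thickness $2$ and widens slowly, and rotate it about the $z$-axis.

Choose $A=A(d)$ large. The unit ball of $\mathbb R^d$ contains $N\ge c\delta^{-d/2}$ disjoint cubes of half-side $A\sqrt\delta$, with centers $y_j$. Put
$$f_\omega(y)=\delta\sum_j(-1)^{\omega_j}\chi\Big(\frac{y-y_j}{A\sqrt\delta}\Big).$$
For $A$ large, the Hessian of $f_\omega$ has norm at most $1/3$. By (1), the graph of $f_\omega$ has reach at least $3$.

The points at distance $1$ from this graph therefore form two smooth sheets. On an open unit ball tangent to a sheet, the distance to the graph is either everywhere less than $1$ or everywhere greater than $1$. Such a ball thus misses both sheets. The sheets coincide with $z=\pm1$ where $|y|\ge2$.

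Obtain $\mathcal M_\omega$ from $\mathcal M_*$ by replacing the two discs with the corresponding parts of these sheets. A unit ball tangent at a point with $|y|\le5$ stays in $\{|y|\le7\}$, where $\mathcal M_\omega$ consists of the sheets. Every other tangent unit ball stays in $\{|y|\ge3\}$, where $\mathcal M_\omega=\mathcal M_*$. Hence $\mathcal M_\omega$ has reach at least $1$. These manifolds are smooth and connected, have bounded volume, and share a common point.

Finally, let $x_j=(y_j,0)$ and $v_j^i=(y_j,-(-1)^iq)$. Near $y_j$ the graph is horizontal at height $(-1)^{\omega_j}\delta$, so $(x_j,v_j^{\omega_j})$ is admissible for $\mathcal M_\omega$. Moreover, $|v_j^0-v_j^1|=2q\ge1>2\varepsilon$. $\blacksquare$
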